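# The Reverse p-Median Problem: The Price of One More Facility or Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the reverse $p$-median problem with unit reduction costs and nonnegative vertex weights. Its *rank* $q$ is the number of independent cycles left when the facilities are identified. Trees with two facilities and unicyclic graphs with one facility, which are known to be solvable in $\mathcal O(n\log n)$ time, have rank one. We show that on every network the problem can be solved in $2^{\mathcal O(q)}n^{q/2+\mathcal O(\log q)}$ time, roughly the square root of the time needed to enumerate critical edges. For unit vertex weights and integral data, we prove that the best possible exponent grows with $q$ at the same asymptotic rate as the best possible exponent of $q$-SUM, and that this holds already on paths. The problem is $\mathcal{NP}$-hard on paths and on cacti. With three facilities on a path it is at least as hard as 3SUM, under a randomized reduction.

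**Keywords:** Reverse optimization, facility location, median problems, $k$-SUM, fine-grained complexity.

## 1 Introduction

Facilities are seldom moved once they are built, but the roads leading to them can be improved. The reverse $p$-median problem asks how to spend a budget on shortening edges so that the total weighted distance of the vertices to $p$ given facilities is minimal. Throughout this paper one unit of reduction costs one unit of budget.

Berman, Ingco and Odoni [3] treated one facility on a tree. Burkard, Gassner and Hatzl [4] solved the case of a cycle in linear time and proved strong $\mathcal{NP}$-hardness on general graphs. In [5] they gave an $\mathcal O(n\log n)$ algorithm for two facilities on a tree and for one facility on a cactus with one cycle, by transforming both to the same path problem. Wang and Bai [16] gave a polynomial algorithm for two facilities on a cycle. We know of no hardness result for trees or cacti.

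The two models of [5] have a common feature: after the facilities are identified, exactly one cycle remains. For a connected graph with $n$ vertices, edge set $E$ and $p$ facilities, the number of remaining independent cycles is
$$q=|E|-n+p,$$
which we call the *rank*. The method of [5] tries every position of one critical edge. In rank $q$ there are $q$ critical edges and up to about $n^q$ combinations, linked by the budget and by shared roads. Must every further facility or cycle cost a factor of $n$? We obtain the following answers.

- Asymptotically it costs at most a factor $\sqrt n$. On every network the problem can be solved in $2^{\mathcal O(q)}n^{\lceil q/2\rceil+\log_2q+5}\log^2n$ time (Theorem 4.1). For paths, and for cacti with one facility, the exponent drops to $\lceil q/2\rceil+1$ (Theorem 4.3).
- For unit vertex weights and integral data, it costs asymptotically exactly as much as one more summand in the $k$-SUM problem (Theorem 5.4). This statement is unconditional.
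- The problem is $\mathcal{NP}$-hard on paths when $p$ is part of the input, and on cacti with one facility (Corollary 5.3).
- The near-linear bound of [5] does not extend to three facilities on a path unless 3SUM has a randomized near-linear algorithm (Theorem 5.5).

The 3SUM conjecture was recently refuted by Alman and Vassilevska Williams [2], and the $k$-SUM conjecture for odd $k$ by Chan, Itakura, Ma and Yu [6]. The best known exponent of 3SUM is still about $1.92$ [17], and to our knowledge the conjecture is open for even $k\ge4$. We therefore state our lower bounds as reductions.

Critical edges, the greedy rule for fixed critical edges and the treatment of pendant trees come from [5]. Meeting in the middle is due to Horowitz and Sahni [9]. Abboud and Lewi [1] reduce weighted pattern problems to $k$-SUM, and use sums to force copies of a variable to agree. Our main structural step is to show that the reverse median problem on any network is described by a pattern graph with only $q$ edges.

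Section 2 states the problem, and Section 3 develops this description. Section 4 contains the algorithms, and Section 5 the reductions to and from $k$-SUM.

## 2 Problem Formulation

We are given a connected graph $G=(V,E)$, a set $F$ of $p$ facilities, weights $w_v\ge0$, lengths $l_e\ge0$, bounds $0\le u_e\le l_e$ and a budget $B\ge0$. With $d^{\,l-x}$ denoting distance for the lengths $l_e-x_e$, the problem is
$$
\min\ z(x)=\sum_{v\in V}w_v\,d^{\,l-x}(v,F)\quad\text{s.t.}\quad 0\le x\le u,\quad \sum_{e\in E}x_e\le B. \tag{1}
$$
We assume $q\ge1$ and put $W=\sum_vw_v$. Running times in Section 4 count arithmetic operations and comparisons.

### 2.1 Transformation to a rooted network

Identify all facilities to a root $r$. This gives a multigraph with $q$ independent cycles.

Next we remove pendant trees as in [5]. Repeatedly delete a vertex $v\ne r$ of degree one and add its current weight to its neighbour. This weight is the *load* $W_e$ of the deleted edge $e$, which contributes $W_e(l_e-x_e)$ to $z(x)$. Sort the deleted edges so that $W_{e_1}\ge\dots\ge W_{e_s}$ and attach them to $r$ as one path. Give the vertex after $e_i$ the weight $W_{e_i}-W_{e_{i+1}}$, where $W_{e_{s+1}}=0$. The function $z$ is unchanged and the total weight is at most $2W$.

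The *branch vertices* are $r$ and all vertices of degree other than two. They divide the graph into paths, possibly closed, which we call *threads*. Each thread has at most $n$ edges. If there are $\nu$ branch vertices, then there are $\tau=\nu-1+q$ threads. All but at most two branch vertices have degree at least three, so $2\tau\ge3(\nu-2)+2$. Hence
$$\nu\le2q+2,\qquad \tau\le3q+1. \tag{2}$$

### 2.2 The k-SUM problem

In $k$-SUM we are given $k$ lists of at most $N$ integers and a target. We must decide whether the target is a sum of one element from each list.

Let $\sigma_k$ be the infimum of all $s$ such that a bounded-error randomized algorithm solves $k$-SUM on $L$-bit integers in time $\mathcal O(N^sL^{\mathcal O(1)})$. Let $\rho_q$ be the corresponding infimum for computing the optimal value of (1) in time $\mathcal O(n^sL^{\mathcal O(1)})$, on instances of rank $q$ with unit vertex weights and $L$-bit integral data. Put
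$$\sigma=\inf_{k\ge2}\sigma_k/k .$$
We have $1\le\sigma_k\le\lceil k/2\rceil$ by [9], so $\sigma\le\frac12$. The $k$-SUM conjecture for a given $k$ says that $\sigma_k=\lceil k/2\rceil$.

## 3 Structural investigations

**Definition 3.1.** A *pattern* consists of

- a set $\mathcal T$ of threads which, together with $r$, form a tree containing all branch vertices, and
- a set $I\ni r$ of branch vertices that is closed under taking ancestors in this tree.

The $q$ threads outside $\mathcal T$ are *critical*. Threads of $\mathcal T$ with both ends in $I$ are *full*. A *gate* is a directed thread of one of two kinds:

(a) a thread of $\mathcal T$ with exactly one end in $I$, directed away from that end;

(b) a critical thread, directed away from an end that lies in $I$.

A critical thread with both ends in $I$ gives two gates. By (2) there are $2^{\mathcal O(q)}$ patterns, each with $\mathcal O(q)$ gates.

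Fix a pattern. For a gate $g$ with consecutive edges $e_1,\dots,e_t$ let
$$Y_g=\{0,\ u_{e_1},\ u_{e_1}+u_{e_2},\ \dots\},\qquad U_g=\max Y_g.$$
*Investing* $b_g\in[0,U_g]$ in $g$ means reducing $e_1,e_2,\dots$ in this order, each as far as possible, until $b_g$ is spent. Let $U$ be the sum of the bounds on all full threads. We discard the pattern if $U>B$, and otherwise put $B'=\min\{B-U,\sum_gU_g\}$. An *allocation* is a vector $b$ with $0\le b_g\le U_g$ and $\sum_gb_g=B'$.

An allocation gives a feasible solution $x(b)$: reduce the full threads to their bounds and invest $b_g$ in each gate. An edge that belongs to two gates receives the larger of its two reductions.

A vertex of the tree $\mathcal T$ has one *route*, its path from $r$ in $\mathcal T$. An interior vertex of a critical thread has two routes. Each follows $\mathcal T$ to one end of the thread and then runs along the thread. A route $P$ first uses full threads, then an initial part of at most one gate $g$ in its direction, and then possibly other threads. Let $d_P$ be its length after the full threads have been reduced, and let $y_P\in Y_g$ be the sum of the bounds on its part of $g$. Its *nominal length* is
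$$\ell_P(b)=d_P-\min\{b_g,y_P\},$$
or $d_P$ if it has no gate. Define
$$Z(b)=\sum_vw_v\min_{P\text{ route of }v}\ell_P(b).$$

**Lemma 3.2.** *The minimum of $Z(b)$ over all patterns and allocations is the optimal value of (1). If $b$ attains it, then $x(b)$ is optimal.*

*Proof.* Under $x(b)$ every route is at most as long as its nominal length. Hence $z(x(b))\le Z(b)$.

Conversely, let $x$ be optimal and let $T$ be a shortest path tree for $l-x$, rooted at $r$. Then $z(x)=\sum_{e\in T}W_e(l_e-x_e)$, where $W_e$ is the weight below $e$. This linear function is minimized by spending the budget on the edges of $T$ in order of nonincreasing $W_e$, with ancestors first in case of ties. Call the result $x^*$. If $x^*_e>0$, then every edge above $e$ is reduced to its bound.

The tree $T$ omits at most one edge of each thread. Let $\mathcal T$ consist of the threads contained in $T$. Let $I$ consist of the branch vertices whose path in $T$ is entirely reduced to its bounds by $x^*$. This is a pattern, and $x^*$ vanishes below every branch vertex outside $I$.

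For a gate of kind (a), let $b_g$ be the amount that $x^*$ spends on it. For kind (b), let $b_g$ be the amount spent before the omitted edge. Then $U+\sum_gb_g\le B$. The path of each vertex in $T$ is one of its routes, and its nominal length equals its length under $x^*$. Thus $Z(b)\le z(x)$. Since $Z$ is nonincreasing, $b$ can be raised to an allocation. □

Each end of a critical thread determines a gate. If the end lies in $I$, this is the gate of kind (b) starting there. Otherwise it is the gate of kind (a) on the path from $r$ to that end.

**Definition 3.3.** The *gate graph* $H$ has the gates as nodes. For each critical thread it has one edge, which joins the gates of the two ends.

The multigraph $H$ has exactly $q$ edges, and loops occur only at gates of kind (a). Grouping the vertices of $G$ by the gates of their routes gives
$$Z(b)=\sum_g\psi_g(b_g)+\sum_{h=gg'\in E(H)}\varphi_h(b_g,b_{g'}). \tag{3}$$
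Here $\varphi_h$ collects the interior vertices of the critical thread $h$, and constants are absorbed into some $\psi_g$.

Along a critical thread, the nominal lengths of the routes through the first end are nondecreasing and those through the second end are nonincreasing. So it is optimal to serve an initial set of vertices through the first end and the rest through the second. We call such a choice a *cut*. It corresponds to a critical edge of [5], and each thread has at most $n$ cuts. For a vector $k$ of cuts, let $Z_k$ be the resulting cost. Then
$$Z=\min_kZ_k,\qquad Z_k(b)=\sum_gf_{g,k}(b_g). \tag{4}$$
The function $f_{g,k}$ is convex and depends only on the cuts of the edges of $H$ at $g$. It is linear on each *cell* of $g$, that is, between consecutive points of $Y_g$.

The *greedy order* sorts all cells by increasing slope. Ties are broken by a fixed numbering of the gates, and within a gate from left to right. By convexity, filling the cells in this order until $B'$ is spent minimizes $Z_k$.

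Let $A$ be a union of components of $H$ with $e(A)$ edges. An *$A$-prefix* is a vector $(b_g)_{g\in A}$ obtained by choosing cuts for these edges and filling an initial segment of the cells of $A$ in greedy order. There are at most $n^{e(A)}(2|E|+1)$ such vectors.

**Lemma 3.4.** *There are an allocation $b$ minimizing $Z$ and a gate $g_0$, the pivot, such that*

1. *$b_g\in Y_g$ for all $g\ne g_0$;*
2. *$b$ restricts to an $A$-prefix on every union $A$ of components of $H$ that avoids $g_0$.*

*Proof.* Choose $k$ for which $\min_bZ_k(b)$ is smallest and fill greedily. At most one cell is partly filled. Let $g_0$ be its gate, or any gate if there is no such cell. The greedy order of the cells of $A$ depends only on the cuts in $A$. □

We thus have two ways to enumerate a part of $H$. Whole components cost a factor $n$ per edge, and arbitrary parts cost a factor $n$ per node. The next lemma shows that a component can be split into parts with few more nodes than edges.

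**Lemma 3.5.** *The $m\ge1$ edges of a connected multigraph can be ordered so that the first $t$ edges have at most $t+1$ end nodes, and any $t$ consecutive edges have at most $t+1+\log_2m$ end nodes.*

*Proof.* Take a rooted spanning tree and replace every other edge by a pendant edge at one of its ends. This can only increase the number of end nodes of an edge set. List the edges of the resulting tree in depth-first order, always visiting a largest child subtree last. The first $t$ edges form a tree, which proves the first claim.

Now consider $t$ consecutive edges, and let $a$ be the upper end of the first. They have $t$ lower ends. Every other end node is either $a$, or an ancestor $c$ of $a$ such that $a$ lies in a child subtree of $c$ that is not visited last. On the way from $a$ to the root, the number of nodes in the subtree at least doubles at each such $c$. It starts at two or more and ends at $m+1\le2m$. So there are at most $\log_2m$ such ancestors. □

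Fix $K\ge2$ and a pivot $g_0$. List the edges of $H$ component by component, in the order of Lemma 3.5. Divide the list into $K$ *blocks* of at most $\lceil q/K\rceil$ consecutive edges. Assign each node to one block containing an edge at it, and assign isolated nodes to block 1.

Let $Z^i$ be the sum of the terms of (3) belonging to the edges of block $i$ and to the nodes assigned to it. Let $V_i$ consist of the ends of these edges and the assigned nodes, with $g_0$ removed. Let $A_i$ be the union of the components that lie entirely in block $i$ and avoid $g_0$. The *list* $\mathcal L_i$ consists of all vectors $(b_g)_{g\in V_i}$ that are $A_i$-prefixes on $A_i$ and satisfy $b_g\in Y_g$ elsewhere.

Suppose block $i$ has $t$ edges outside $A_i$. They belong to at most three components: one begun in an earlier block, one continued in a later block, and that of $g_0$. By Lemma 3.5, and since $g_0$ is not counted, $|V_i\setminus A_i|\le t+\log_2q+2$. Hence
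$$|\mathcal L_i|\le\Lambda_K:=2^{\mathcal O(q)}\,n^{\lceil q/K\rceil+\log_2q+3}. \tag{5}$$

It remains to handle the continuous variable $b_0=b_{g_0}$. The term of a vertex in $Z$ depends on $b_0$ and on at most one other variable $b_g$. For each fixed $b_g\in Y_g$ it has at most two breakpoints in $b_0$, and its slopes are $0$ or $-w_v$. (For a loop at $g_0$ both routes contain the whole gate, so the term is linear.) All these breakpoints divide $[0,U_{g_0}]$ into $\mathcal O(n^2)$ closed intervals.

On such an interval $J$, each entry of $\mathcal L_i$ makes $Z^i$ a linear function $\gamma_i-\mu_ib_0$. Let $\beta_i$ be the entry's total investment in the nodes assigned to block $i$. Call a selection of one entry from each list *consistent* if the entries agree on common nodes.

**Proposition 3.6.** *The minimum of $Z$ equals the minimum of*
$$\sum_i\gamma_i-b_0\sum_i\mu_i,\qquad\text{where}\quad b_0=B'-\sum_i\beta_i\in J, \tag{6}$$
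*over all pivots, intervals $J$ and consistent selections. Always $0\le\sum_i\mu_i\le2W$. If the data are integral, so are $\gamma_i,\mu_i,\beta_i$ and the ends of $J$.*

*Proof.* A consistent selection with $b_0\in J$ is an allocation, and (6) is its value. The allocation of Lemma 3.4 arises in this way. Each vertex contributes $0$ or $w_v$ to $\sum_i\mu_i$. Integrality follows from the form of $\ell_P$. □

For each $J$, the lists and their labels $(\gamma_i,\mu_i,\beta_i)$ can be produced in $\mathcal O(\Lambda_K\log n)$ time. To do so, first tabulate the terms of (3) on the sets $Y_g$, storing the terms that involve $b_0$ as linear functions on $J$. This takes $2^{\mathcal O(q)}n^3$ time, after which each label is a sum of $\mathcal O(q)$ table entries.

## 4 An $n^{q/2+\mathcal O(\log q)}$ Algorithm

We apply Proposition 3.6 with $K=2$. Sort both lists by their values on $V_1\cap V_2$ and treat each group of equal values separately. Within a group every pair of entries is consistent.

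The objective (6) is not a sum of two independent terms, but it can be rewritten as
$$\bigl[\gamma_1-(B'-\beta_1)\mu_1\bigr]+\mu_1\beta_2+\beta_1\mu_2+\bigl[\gamma_2-(B'-\beta_2)\mu_2\bigr].$$
Associate with each entry of $\mathcal L_1$ the plane
$$(s,t)\mapsto\gamma_1-(B'-\beta_1)\mu_1+\mu_1s+\beta_1t .$$
For an entry of $\mathcal L_2$ we need the lowest plane at the point $(\beta_2,\mu_2)$, among those with $\beta_1\in B'-\beta_2-J$.

The lower envelope of $M$ planes can be built in $\mathcal O(M\log M)$ time [14], and then evaluated at a point in $\mathcal O(\log M)$ time [10]. We sort the planes by $\beta_1$, build a balanced binary tree over them and store the envelope of each subtree. A range of values of $\beta_1$ is covered by $\mathcal O(\log M)$ subtrees. So preprocessing takes $\mathcal O(M\log^2M)$ time and a query takes $\mathcal O(\log^2M)$ time.

**Algorithm 1** Solves the reverse $p$-median problem

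```
Transform the network as in Section 2.1.
for every pattern, every pivot and every interval J do
    Build the lists L1 and L2 with their labels.
    for every group of entries that agree on the common nodes do
        Build the tree of lower envelopes for its entries in L1.
        Find the best partner of each of its entries in L2.
    end for
end for
Output x(b) for the best allocation b found.
```

Correctness follows from Lemma 3.2 and Proposition 3.6. The outer loop runs $2^{\mathcal O(q)}n^2$ times, and each run takes $\mathcal O(\Lambda_2\log^2\Lambda_2)$ time. With (5) we obtain:

**Theorem 4.1.** *On every connected network, with arbitrary nonnegative weights, Algorithm 1 solves problem (1) of rank $q\ge1$ in $2^{\mathcal O(q)}\,n^{\lceil q/2\rceil+\log_2q+5}\log^2n$ time.*

Simpler methods are faster for small rank and for paths and cacti.

**Theorem 4.2.** *For $q\ge2$, problem (1) can be solved in $2^{\mathcal O(q)}n^q\log^2n$ time. In particular, the reverse 3-median problem on trees can be solved in $\mathcal O(n^2\log^2n)$ time.*

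*Proof.* Fix a pattern. Tabulate each $\psi_g$ on $Y_g$. For each end and each cut of a critical thread, also tabulate the cost of the routes through that end on the corresponding set $Y_g$. Running through the cuts in order, this takes $\mathcal O(qn^2)$ time. Values and slopes of $f_{g,k}$ are then available in $\mathcal O(q)$ time.

For each of the at most $n^q$ cut vectors, the cells of every gate are already in greedy order. The total length of the cells preceding a given cell is therefore found by one binary search per gate. An outer binary search in each gate finds its last filled cell. This minimizes $Z_k$ in $q^{\mathcal O(1)}\log^2n$ time. □

**Theorem 4.3.** *On paths, and on cacti with one facility, problem (1) can be solved in $2^{\mathcal O(q)}n^{\lceil q/2\rceil+1}\log n$ time.*

*Proof.* A path becomes a cactus when its facilities are identified. In a cactus, the load of a bridge and the weight entering a cycle at each vertex do not depend on $x$. Hence $z$ is the sum of a linear function and $q$ functions of the individual cycles, each a minimum of at most $n$ linear functions.

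Split the cycles into two groups of at most $\lceil q/2\rceil$, and add the bridges to one group. For fixed cuts, the optimal cost of a group is a function of its budget with $\mathcal O(|E|)$ linear pieces, obtained by sorting. The optimal cost $z_i$ of group $i$ is therefore the lower envelope of $M=\mathcal O(|E|\,n^{\lceil q/2\rceil})$ segments, which can be computed in $\mathcal O(M\log M)$ time [8]. A simultaneous scan of the two envelopes minimizes $z_1(b)+z_2(B-b)$ over $b\in[0,B]$. □

## 5 Equivalence with k-SUM

### 5.1 Reduction to k-SUM

**Lemma 5.1.** *Fix $q\ge1$ and $K\ge2$. For $L$-bit integral data, the optimal value of (1) can be found by solving $n^2(W+1)(L+\log n)^{\mathcal O(1)}$ instances of $K$-SUM. Each has lists of size at most $\Lambda_K$ and is built in $\Lambda_K(L+\log n)^{\mathcal O(1)}$ time.*

*Proof.* By Proposition 3.6 the optimal value is an integer, so by binary search it suffices to compare it with a threshold $\zeta$. Enumerate the pattern, the pivot, the interval $J$ and the integer $\mu=\sum_i\mu_i\in[0,2W]$. We then look for a selection that satisfies the equation $\sum_i\mu_i=\mu$, the consistency equations, and
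$$B'-\max J\le\sum_i\beta_i\le B'-\min J,\qquad\sum_i(\gamma_i+\mu\beta_i)\le\zeta+\mu B'.$$
Each condition concerns a sum of $K$ integers, one determined by each entry.

The three inequalities are turned into equations by a known device [11, 15]. After negating and shifting, each has the form $\sum_ia_i>t$ with nonnegative integers. Put
$$D_j=\sum_i\lfloor a_i/2^j\rfloor-\lfloor t/2^j\rfloor.$$
If $D_j\ge1$ for some $j$, the inequality holds. Conversely, suppose it holds and take the largest $j$ with $D_j\ge1$. Then $D_j\le2D_{j+1}+K\le K$. So we may enumerate $j$ and the value $D_j\in\{1,\dots,K\}$.

Only a constant number of equations remain. Writing them as digits in a sufficiently large base combines them into one. □

### 5.2 Reduction from k-SUM

A *segment* is a path with unit vertex weights and a facility at each end. If its edges are numbered consecutively, its cost is
$$\min_k\ \sum_i|i-k|\,(l_i-x_i), \tag{7}$$
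where $k$ is the critical edge. Joining $q$ segments end to end gives a path with $q+1$ facilities. Identifying these facilities gives an equivalent cactus with $q$ cycles and one facility. Both have rank $q$.

**Lemma 5.2.** *An instance of $q$-SUM with lists of size $N+1\ge2$ reduces in near-linear time to problem (1) on a path of $q$ segments, each with $2N+1$ edges and integral data.*

*Proof.* Shift each list so that it reads $0=a_0\le a_1\le\dots\le a_N$, and adjust the target $t$. We may assume $t\ge0$.

For one list, put $c_i=a_i-a_{i-1}$, $m=2N+1$ and $\lambda=N+\frac12$. Start with edges $1,\dots,m$ of length and bound zero. For each $i=1,\dots,N$:

- set $l_i=u_i=4c_i$;
- add $c_i$ to both $l_{i+N}$ and $l_{i+N+1}$;
- add $2c_i$ to $l_m$.

For every $k$ and every $0\le x\le u$ we have
$$
\sum_i|i-k|(l_i-x_i)+\lambda\sum_ix_i\ \ge\ \sum_{i=1}^Nc_i\Bigl[4\min\{|k-i|,\lambda\}+|k-i-N|+|k-i-N-1|+2(m-k)\Bigr]. \tag{8}
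$$
Since $\lambda$ is not an integer, equality holds exactly when $x_i=u_i$ for $|k-i|>\lambda$ and $x_i=0$ otherwise. The amount spent is then $4a_j$ with $j=\max\{0,k-N-1\}$.

For every integer $s$, checking the cases $s\le N$ and $s\ge N+1$ gives
$$4\min\{s,\lambda\}+|s-N|+|s-N-1|-2s=m.$$
Taking $s=k-i$, the bracket in (8) is at least $3m-2i$, with equality when $k\ge i$. Put $D=\sum_ic_i(3m-2i)$. We have shown that the cost of the segment plus $\lambda$ times the amount spent is at least $D$. Equality forces the amount to be one of $4a_0,\dots,4a_N$. Each amount $4a_j$ does give equality, with $k=N+1+j$.

Join the $q$ segments, with constants $D_1,\dots,D_q$, and let $B=4t$. Every feasible solution costs at least $\sum_jD_j-\lambda B$. This value is attained if and only if the whole budget is spent and equality holds in every segment. That is possible exactly when the $q$-SUM instance has a solution. □

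For $N=1$ this is a reduction from Subset Sum. Moreover, $k$-SUM is W[1]-hard [7], and under the Exponential Time Hypothesis it has no $N^{o(k)}$ time algorithm [13].

**Corollary 5.3.** *On paths, and on cacti with one facility, problem (1) is $\mathcal{NP}$-hard and W[1]-hard with respect to $q$, even with unit vertex weights. Under the Exponential Time Hypothesis it has no $n^{o(q)}L^{\mathcal O(1)}$ time algorithm.*

**Theorem 5.4.** *For all $q,K\ge2$, the exponents of Section 2.2 satisfy*
$$\sigma_q\ \le\ \rho_q\ \le\ \sigma_K\bigl(\lceil q/K\rceil+\log_2q+3\bigr)+3 .$$
*Consequently $\lim_{q\to\infty}\rho_q/q=\sigma$. The same holds if $\rho_q$ is defined only for paths, for trees, or for cacti with one facility.*

*Proof.* The lower bound is Lemma 5.2. The upper bound follows from (5) and Lemma 5.1 with $W=n$, repeating randomized calls a logarithmic number of times to control the error. Thus $\rho_q/q\ge\sigma$ for all $q$, and $\limsup_q\rho_q/q\le\sigma_K/K$ for every $K$. □

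If the $k$-SUM conjecture holds for even $k$, then the coefficient $\frac12$ in Theorem 4.1 is best possible, and for even $q$ the exponent in Theorem 4.3 is within one of the optimum. Conversely, if $\sigma_K<K/2$ for a single $K$, then for unit weights and integral data the coefficient $\frac12$ can be lowered on all networks.

### 5.3 Three facilities

For $q=2$, Lemma 5.2 gives only the easy problem 2-SUM. A third summand can be encoded by letting one segment select the dual variable of the budget constraint.

**Theorem 5.5.** *Suppose the reverse 3-median problem on paths with unit vertex weights and polynomially bounded integral data can be solved in $\mathcal O(n^s)$ time, where $s\ge1$. Then 3SUM on $N$ polynomially bounded integers can be solved in randomized time $N^s\log^{\mathcal O(1)}N$. The same holds with two facilities on a cycle, or one facility on a cactus with two cycles.*

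*Proof.* Let the target be zero, and let the integer $\Gamma$ exceed twice the absolute value of every element.

*Hashing.* We begin with the usual passage to a convolution problem (cf. [12]). Choose a random prime $\pi$ among the first $cN\log N$ primes, for a large constant $c$, and put $m=2\pi=\mathcal O(N\log^2N)$. For $0\le i\le m$, whenever such elements exist, let

- $a_{2i}$ be an element of the first list congruent to $i$ modulo $\pi$;
- $a'_i$ be an element of the second list congruent to $i$;
- $a''_{2i}$ be an element of the third list congruent to $-i$.

All other entries of $a,a',a''$ with index in $[-3m,3m]$ equal $\Gamma$. Consider the equation
$$a_{\kappa-d}+a'_d+a''_{\kappa+d}=0,\qquad0\le\kappa\le2m,\quad0\le d\le m. \tag{9}$$
A solution of (9) cannot use $\Gamma$, so it solves the 3SUM instance. Conversely, fix a 3SUM solution. Only $\mathcal O(N\log N)$ primes make one of its elements congruent to a different element of the same list. For any other prime, let $i$ and $i'$ be the residues of its first two elements. Then $\kappa=2i+i'$ and $d=i'$ solve (9). So a solution survives with probability at least $2/3$.

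*The instance.* For $|i|\le3m$ put
$$\varepsilon(2i)=-\varepsilon(2i-1)=a_i,\qquad\varepsilon'(2i+1)=-\varepsilon'(2i)=a'_i,\qquad\varepsilon''(2i)=-\varepsilon''(2i+1)=a''_i,$$
and let these functions vanish elsewhere. Write $\Delta f(y)=f(y+1)-2f(y)+f(y-1)$, and set
$$Q=4m+1,\quad R=2Q+1,\quad\lambda_0=R+Q+1,\quad M=5\Gamma,\quad B=4M(2R+1).$$
We use two segments, each with edges numbered from $-R-\lambda_0$ to $R+\lambda_0$. For $|y|\le R$ the bounds are
$$
\begin{aligned}
\text{first segment:}\quad&u_{y-\lambda_0}=2M+\Delta\varepsilon(y),\qquad u_{y+\lambda_0}=2M+\Delta\varepsilon''(y);\\
\text{second segment:}\quad&u_{y-\lambda_0}=4M+\Delta\varepsilon'(y).
\end{aligned}
$$
These are positive. All other bounds are zero, and outside $[0,Q]$ we put $l_i=u_i$.

Let $\theta_1(k)=4\Gamma$ for odd $k$ and $\theta_2(j)=4\Gamma$ for $j\not\equiv1\pmod4$, and let both be zero otherwise. Define
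$$T_1(k)=2Mk^2+\theta_1(k),\qquad T_2(j)=Mj^2+2M(2R+1)j+\theta_2(j).$$
We choose the remaining lengths so that, for $k\in[0,Q]$, the sum $\sum_i|i-k|\,l_i$ equals $T_1(k)$ in the first segment and $T_2(k)$ in the second, up to additive constants. The second difference of this sum at $k$ is $2l_k$. So for $0<k<Q$ we take $l_k=\frac12\Delta T_1(k)$ and $l_k=\frac12\Delta T_2(k)$ respectively, which are positive integers. The linear term is then matched by the choice of $l_0-l_Q$.

Finally, we raise $l_0$ and $l_Q$ by a common amount until each exceeds the total length of the other edges of its segment. For every feasible $x$, the minimum in (7) is then attained in $[0,Q]$. The path has $\mathcal O(m)$ edges and polynomially bounded integral data.

*The optimal value.* Fix critical edges $k,j\in[0,Q]$ in the two segments, and let $W_e$ be the resulting loads in (7). By linear programming duality, the optimal cost for this pair is the maximum over $\lambda\ge0$ of
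$$\mathcal D(\lambda)=\sum_eW_el_e-\sum_eu_e(W_e-\lambda)^+-\lambda B .$$
This function is concave and has integral breakpoints. Let $\lambda=\lambda_0+\eta$ for an integer $\eta\in[-1,Q+1]$. In the first segment, the edges $y-\lambda_0$ and $y+\lambda_0$ have $W_e-\lambda$ equal to $k-\eta-y$ and $y-k-\eta$ respectively. In the second, the edge $y-\lambda_0$ has $W_e-\lambda=j-\eta-y$.

For integers $|t|\le R$ and $f\in\{\varepsilon,\varepsilon',\varepsilon''\}$, direct summation and summation by parts give
$$\sum_{|y|\le R}2\bigl(\pm(t-y)\bigr)^+=t^2\pm(2R+1)t+R(R+1),\qquad\sum_{|y|\le R}\Delta f(y)\bigl(\pm(t-y)\bigr)^+=f(t).$$
We substitute these and use $2\eta^2+2(j-\eta)^2=j^2+(2\eta-j)^2$. The polynomial parts of $T_1$ and $T_2$ cancel, and so does the term $\eta B$. What remains is
$$\mathcal D(\lambda_0+\eta)=C+\theta_1(k)+\theta_2(j)-M(2\eta-j)^2-\varepsilon(k-\eta)-\varepsilon'(j-\eta)-\varepsilon''(k+\eta), \tag{10}$$
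where $C$ does not depend on $k,j,\eta$ and can be computed in linear time.

The last three terms of (10) total at most $3\Gamma$ in absolute value. If $\theta_1(k)+\theta_2(j)>0$, then $\eta=\lfloor j/2\rfloor$ shows that the cost exceeds $C-M$.

Otherwise $k=2\kappa$ and $j=4d+1$, with $\kappa$ and $d$ in the ranges of (9). Since $8M>6\Gamma$, the values of (10) at $\eta=2d-1$ and $\eta=2d+2$ are smaller than those at $\eta=2d$ and $\eta=2d+1$. By concavity, one of the latter two is the maximum. At these two points the last three terms differ only in sign, so the cost is
$$C-M+\bigl|a_{\kappa-d}+a'_d+a''_{\kappa+d}\bigr|.$$
Hence the optimal value of (1) equals $C-M$ if and only if (9) is solvable.

Identifying the two ends of the path gives the cycle with two facilities. Identifying all three facilities gives the cactus. □

## 6 Conclusion

In the unit cost model, each further facility or cycle asymptotically multiplies the running time by at most $\sqrt n$. For unit weights and integral data the best possible factor is $n^{\sigma}$, the price of one more summand in $k$-SUM. The rank-one cases of [5] are the only ranks $q\ge1$ with near-linear algorithms, unless 3SUM has one too.

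Several questions remain open. We do not know whether the term $\log_2q$ in Theorem 4.1 can be removed, or whether rank two can be solved in truly subquadratic time. The reduction to $k$-SUM has a factor $W$, so it does not cover very large vertex weights. Finally, with edge-dependent reduction costs the reduced edges need not form subtrees at the facilities, and Lemma 3.2 no longer applies.
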